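\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\tran}{^{\top}}
\newcommand{\prob}{{\mathbb P}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\Xf}{{\mathbb X}_f}
\newcommand{\calG}{{\cal G}}
\newcommand{\calP}{{\cal P}}
\newcommand{\calV}{{\cal V}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\fin}{\hfill$\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\fin\par\medskip}

\begin{document}
\title{Highly Reliable Scenario Model Predictive Control\\ via a Sharp Gaussian Remez Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract --
This paper considers scenario-based model predictive control (MPC) of linear systems whose matrices are polynomials in a constant Gaussian parameter and whose disturbances are Gaussian. Means and covariances may be unknown. The main result determines exactly what a bound that holds with moderate probability implies about rare events. Let $g$ be standard normal and let $T_l$ be the Chebyshev polynomial of degree $l$. If a polynomial of degree $l$ in a Gaussian vector of any dimension has modulus at most $c$ with probability $\prob\{|g|\le a\}$, then for every $\lambda\ge1$ it has modulus at most $T_l(\lambda)c$ with probability at least $\prob\{|g|\le\lambda a\}$. The inequality holds jointly for any family of polynomials and is attained in every degree. In degree one it contains the S-inequality of Lata{\l}a and Oleszkiewicz. As a consequence, a convex scenario program with suitably tightened constraints reaches reliability $p$ with a sample size proportional to $(1-p)^{-1/\lambda^2}$, up to a logarithmic factor, instead of $(1-p)^{-1}$. The tightening grows with $\lambda$, and the sample size does not depend on the dimension of the uncertainty. We also give a receding-horizon scheme for the actual plant. With probability $p$, and up to the slack of its first plan, it meets the constraints during the whole maneuver and either reaches the target set or converges to it.}

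\section{Introduction}\label{S:intro}

Model Predictive Control (MPC) selects each input by solving a finite horizon optimal control problem (FHOCP), see \cite{MRRS00}. When the system matrices are uncertain, the predicted state contains their powers. The constraints are then non-convex in the uncertainty even if the matrices depend on it affinely. Calafiore and Fagiano \cite{CaFa13} dealt with this difficulty by the scenario approach \cite{CaCa06,CaGa08,Cala10}. They enforce the constraints on $M$ sampled plants and disturbance sequences, which gives a convex program. Its solution is valid for a new sample with probability $p$, and $M$ does not depend on the dimension of the uncertainty.

Three issues remain. First, $M$ is proportional to $(1-p)^{-1}$, which excludes safety-critical reliability levels. Second, nothing is said about the size of a violation when one occurs. Third, the step-by-step guarantee of \cite{CaFa13} refers to a newly drawn parameter, whereas the state of the running plant is correlated with its own constant parameter. The closed-loop analyses in \cite{SFFM14,LDTA17} avoid this correlation by taking the uncertainty independent over time. All three issues lead to one question: what does a constraint that holds with moderate probability imply about events too rare to be sampled?

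Answers are known when the uncertainty enters affinely. Nemirovski and Shapiro \cite{NeSh06} obtained sample sizes polylogarithmic in $(1-p)^{-1}$ by inflating the scenarios. Choi et al.\ scale bilinear constraints \cite{CDLS24}, or more generally the decision \cite{CDLS26}, with guarantees for vanishing or sufficiently small risk. For a norm of a centered Gaussian vector, the exact answer is the S-inequality of Lata{\l}a and Oleszkiewicz \cite{LaOl99}: among symmetric convex sets of equal Gaussian measure, slabs gain measure most slowly under dilation.

For a polynomial $F$ of degree $l$, the known estimates are of two kinds. Under any log-concave law,
\begin{equation}\label{E:NSV}
\prob\{|F|>T_l(\lambda)c\}\le\prob\{|F|>c\}^{(\lambda+1)/2},\qquad\lambda\ge1,
\end{equation}
where $T_l$ is the Chebyshev polynomial, see Nazarov, Sodin and Volberg \cite{NSV03}, Fradelizi \cite{Frad09}, and the related bounds of Carbery and Wright \cite{CaWr01}. The exponent in \eqref{E:NSV} is only linear in $\lambda$. Under a Gaussian law, hypercontractivity \cite{Jans97} gives a quadratic exponent, but it multiplies the threshold by a further factor exponential in $l$.

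We prove here the exact Gaussian inequality, in every degree and every dimension (Theorem~\ref{T:remez}). The extremal case is a Chebyshev polynomial of one coordinate. To our knowledge the result is new for all $l\ge2$. Its proof is elementary and does not use the S-inequality, which it recovers. We then apply it to the three issues above, for Gaussian uncertainty entering polynomially. Theorem~\ref{T:fh} trades constraint tightening for sample size, down to a size independent of $p$. Corollaries~\ref{C:sets} and \ref{C:rho} give sharp tail bounds for constraint violations and for the spectral radius. Theorem~\ref{T:cl} uses the very small risks that become affordable to absorb the correlation between state and parameter in closed loop.

\section{Problem formulation}\label{S:problem}

The plant is
\begin{equation}\label{E:model}
x_{t+1}=A(\theta)x_t+B(\theta)u_t+B_\gamma(\theta)\gamma_t ,
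\end{equation}
with measured state $x_t\in\bR^n$, input $u_t\in\bR^m$, disturbance $\gamma_t$ and constant unknown parameter $\theta$. The initial state $x_0$ is given.

\begin{assumption}\label{A:gauss}(Uncertainty description)
The vectors $\theta,\gamma_0,\gamma_1,\ldots$ are independent and Gaussian, and the $\gamma_t$ are identically distributed. Their means and covariances are arbitrary and need not be known. Independent samples from their laws are available.\fin
\end{assumption}

\begin{assumption}\label{A:poly}(Polynomial dependence)
The entries of $A(\theta)$, $B(\theta)$ and $B_\gamma(\theta)$ are known polynomials in $\theta$.\fin
\end{assumption}

\begin{assumption}\label{A:constr}(Constraints and target set)
The constraints are $f(x_t,u_t)\le0$, and the target is a nonempty set $\Xf=\{x:f_f(x)\le0\}$. The functions $f$ and $f_f$ are real-valued, convex and independent of $\theta$.\fin
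\end{assumption}

These assumptions are more specific than those of \cite{CaFa13}, where the law and the dependence on $\theta$ are arbitrary. Some restriction is needed, since an arbitrary law can hide any behavior in an event that the samples miss. On the other hand, the uncertainty here may be unbounded, and no robustly invariant set is assumed.

Following \cite{CaFa13}, we write $u_t=K_fx_t+v_t$ with a given gain $K_f$, and we set $A_{\rm cl}=A+BK_f$. The stage cost is
\[
L(x,v)=\dist(x,\Xf)+v\tran\Lambda v,\qquad\Lambda\succ0,
\]
where the distance is taken in a fixed norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$.

Let $\nu$ be the standard Gaussian measure on $\bR$, with density $\varphi$. Define
\begin{equation}\label{E:S}
\Psi(a)=\nu([-a,a]),\qquad S_\lambda(p)=\Psi\big(\lambda\Psi^{-1}(p)\big),\quad\lambda>0 .
\end{equation}
The map $S_\lambda$ is a continuous increasing bijection of $[0,1]$, with inverse $S_{1/\lambda}$. The Chebyshev polynomials satisfy $T_l(\cos y)=\cos ly$ and $T_l(\cosh y)=\cosh ly$. In particular, $T_l(\lambda)\ge T_l(1)=1$ for $\lambda\ge1$.

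\section{The Tightened Scenario Finite-Horizon Optimal Control Problem}\label{S:fhocp}

Fix a horizon $N$. The uncertainty acting from time $t$ on is $\delta_t=(\theta,\gamma_t,\ldots,\gamma_{t+N-1})$. Its law $\prob$ is Gaussian and does not depend on $t$.

Given a state $x$, a sequence of corrections $\calV=(v_0,\ldots,v_{N-1})$ and a value $\delta$ of the uncertainty, let $\xi(\delta)=(\xi_0,\ldots,\xi_N)$ be the predicted trajectory, with $\xi_0=x$. It is affine in $(x,\calV)$ and polynomial in $\delta$. Let $D\ge1$ bound its degree for all $(x,\calV)$. We fix a nominal value $\bar\delta=(\bar\theta,0)$, not necessarily the mean, and expand
\begin{equation}\label{E:expand}
\xi_j(\delta)=\xi_j^{[0]}+\sum_{l=1}^D\xi_j^{[l]}(\delta),
\end{equation}
where $\xi_j^{[l]}$ is homogeneous of degree $l$ in $\delta-\bar\delta$. Each term is affine in $(x,\calV)$.

By the \emph{affine case} we mean that $A$ and $B$ are affine in $\theta$ and $B_\gamma$ is constant. Then $D=N$. With $\bar A=A_{\rm cl}(\bar\theta)$, $\Delta_A=A_{\rm cl}(\theta)-\bar A$ and $\Delta_B=B(\theta)-B(\bar\theta)$, the terms start from $\xi_0^{[l]}=0$, $l\ge1$, and obey
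\begin{equation}\label{E:rec}
\begin{array}{l}
\xi^{[1]}_{j+1}=\bar A\xi^{[1]}_j+\Delta_A\xi^{[0]}_j+\Delta_Bv_j+B_\gamma\gamma_{t+j},\\[2pt]
\xi^{[l]}_{j+1}=\bar A\xi^{[l]}_j+\Delta_A\xi^{[l-1]}_j,\qquad l\ge2 .
\end{array}
\end{equation}

The decision vector is $s=(\calV,z,q,c)$, of dimension $d=mN+D+2$. As in \cite{CaFa13}, $z$ bounds the cost and $q$ is a slack. The new variables $c=(c_1,\ldots,c_D)$ bound the terms in \eqref{E:expand}. A trajectory $\xi$ meets the specifications when $H(s,\xi)\le0$, where
\[
H(s,\xi)=\max\Big\{\max_{0\le j<N}f(\xi_j,K_f\xi_j+v_j)-q,\;\; f_f(\xi_N)-q,\;\;\sum_{j=0}^{N-1}L(\xi_j,v_j)-z\Big\}.
\]
This function is jointly convex. For a design parameter $\lambda\ge1$, define the tube radius
\begin{equation}\label{E:radius}
r_\lambda(c)=\sum_{l=1}^DT_l(\lambda)\,c_l .
\end{equation}
Let $\omega=(\delta^{(1)},\ldots,\delta^{(M)})$ be a multisample with law $\prob^M$. The scenario FHOCP is
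\begin{subequations}\label{E:P}
\begin{align}
\calP_\lambda(x,\omega):\quad&\min_s\;z+\alpha q\qquad\text{subject to }q\ge0,\;c\succeq0\text{ and}\\
&\|\xi_j^{[l]}(\delta^{(i)})\|\le c_l,\quad1\le j\le N,\;\;1\le l\le D,\;\;1\le i\le M,\label{E:Pscen}\\
&H\big(s,\xi^{[0]}+r_\lambda(c)e\big)\le0\quad\text{for all }e=(0,e_1,\ldots,e_N),\;\|e_j\|\le1,\label{E:Ptube}
\end{align}
\end{subequations}
with a weight $\alpha>0$.

The problem is convex. Taking first $c$ and then $z,q$ large shows that its feasible set has nonempty interior. The minimum is attained, because $\calV,z,q$ are bounded on sublevel sets and each $c_l$ can be lowered to the least value allowed by \eqref{E:Pscen}. We denote by $s^*(x,\omega)$ the minimizer of least Euclidean norm.

\begin{remark}(The tube constraint)
Condition \eqref{E:Ptube} is a deterministic tightening, as in tube MPC \cite{LCRM04}. For polyhedral constraints, it replaces each row $w\tran\xi_j\le b$, $j\ge1$, by $w\tran\xi^{[0]}_j+\|w\|_*r_\lambda(c)\le b$. For the cost, it suffices to add $(N-1)r_\lambda(c)$ to the nominal value. The results below also hold with this simpler cost bound.\fin
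\end{remark}

\subsection{Properties of the tightened FHOCP}

The \emph{reliability} of the solution is
\[
R(\omega)=\prob\{\delta:\;H(s^*,\xi(\delta))\le0\},
\]
where $\xi(\delta)$ is generated by $\calV^*$. Scenario theory certifies \eqref{E:Pscen} for a new sample at a moderate probability level. The following theorem, our main result, converts that level into a much higher one. It is proved in Section~\ref{SS:proof}.

\begin{theorem}\label{T:remez}(Gaussian Remez inequality)
Let $\delta$ be a Gaussian vector in $\bR^k$, with any mean and any covariance. Let $\{F_\iota\}$ be any family of real polynomials with $\deg F_\iota\le l_\iota$, where $l_\iota\ge1$, and let $c_\iota\ge0$. For $\lambda\ge1$, define the closed set
\[
E_\lambda=\{y\in\bR^k:\;|F_\iota(y)|\le T_{l_\iota}(\lambda)\,c_\iota\text{ for all }\iota\}.
\]
Then
\begin{equation}\label{E:main}
\prob\{\delta\in E_\lambda\}\ge S_\lambda\big(\prob\{\delta\in E_1\}\big).
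\end{equation}
For each $l\ge1$ and $a>0$, equality holds for all $\lambda\ge1$ when $\delta$ is standard and the family consists of the polynomial $T_l(y_1/a)$, with degree bound $l$ and $c=1$.\fin
\end{theorem}

We also use Theorem 1 of \cite{CaGa08}, with the tie-breaking rule of Section 2.1 there. Consider a convex program with a linear objective, $d$ variables and $M$ independent identically distributed constraints. Suppose its instances have feasible sets with nonempty interior and attain their minima. Then the least-norm minimizer satisfies a new constraint with probability at least $p_0$, except on a set of multisamples of probability at most
\[
\Phi(p_0,d,M)=\sum_{j=0}^{d-1}\binom Mj(1-p_0)^jp_0^{M-j}.
\]
By Corollary 5.1 of \cite{Cala10}, $\Phi(p_0,d,M)\le\beta$ whenever
\begin{equation}\label{E:Mstd}
M\ge\frac{2}{1-p_0}\,(d+\ln\beta^{-1}).
\end{equation}

\begin{theorem}\label{T:fh}(Finite horizon reliability)
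Let Assumptions \ref{A:gauss}--\ref{A:constr} hold. Fix $x\in\bR^n$, $p,\beta\in(0,1)$ and $\lambda\ge1$, and set $p_0=S_{1/\lambda}(p)$. If $\Phi(p_0,d,M)\le\beta$, then the solution of $\calP_\lambda(x,\omega)$ satisfies
\[
\prob^M\{\omega:\;R(\omega)\ge p\}\ge1-\beta .
\]
With $\varepsilon=1-p$, a sufficient condition is
\begin{equation}\label{E:Mnew}
M\ge\sqrt{2\pi}\,\Big(1+\frac{\sqrt{2\ln\varepsilon^{-1}}}{\lambda}\Big)\,\varepsilon^{-1/\lambda^2}\,(d+\ln\beta^{-1}).
\end{equation}
If moreover $\lambda\ge\Psi^{-1}(p)$, then $M\ge7(d+\ln\beta^{-1})$ is sufficient.\fin
\end{theorem}

\begin{proof}
The only random constraints in \eqref{E:P} are \eqref{E:Pscen}. Hence, with probability at least $1-\beta$ over $\omega$,
\[
\prob\{\delta:\;\|\xi_j^{[l]}(\delta)\|\le c_l^*\text{ for all }j,l\ge1\}\ge p_0 .
\]
Fix such an $\omega$. Apply Theorem~\ref{T:remez} to the polynomials $w\tran\xi_j^{[l]}$, $\|w\|_*\le1$, with degree bounds $l$ and levels $c_l^*$. With probability at least $S_\lambda(p_0)=p$, we get $\|\xi_j^{[l]}(\delta)\|\le T_l(\lambda)c_l^*$ for all $j,l\ge1$. Then $\|\xi_j(\delta)-\xi_j^{[0]}\|\le r_\lambda(c^*)$ for all $j$, and \eqref{E:Ptube} gives $H(s^*,\xi(\delta))\le0$.

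For the explicit conditions, use the standard estimates
\[
\sqrt{2/\pi}\,\frac{e^{-a^2/2}}{1+a}\le1-\Psi(a)\le e^{-a^2/2},\qquad a\ge0.
\]
The upper one gives $\Psi^{-1}(p)\le\sqrt{2\ln\varepsilon^{-1}}$. The lower one, at $a=\sqrt{2\ln\varepsilon^{-1}}/\lambda$, then shows that \eqref{E:Mnew} implies \eqref{E:Mstd}. If $\lambda\ge\Psi^{-1}(p)$, then $1-p_0\ge1-\Psi(1)>2/7$.
\end{proof}

\begin{remark}\label{R:price}(The price of the tightening)
The weights $T_l(\lambda)$ grow exponentially in $l$ when $\lambda>1$, but they multiply terms of increasing order. In the affine case with $\bar A$ Schur stable, let
$\vartheta=\max_i\sum_{j\ge0}\|\bar A^j\Delta_A(\theta^{(i)})\|$,
in the induced norm. By \eqref{E:rec}, if $c_1$ satisfies \eqref{E:Pscen}, then so do the values $c_l=\vartheta^{l-1}c_1$. When $\vartheta(\lambda+\sqrt{\lambda^2-1})<1$, the generating function of the $T_l$ gives, for this choice,
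\begin{equation}\label{E:price}
r_\lambda(c)\le\frac{\lambda-\vartheta}{1-2\lambda\vartheta+\vartheta^2}\;c_1 .
\end{equation}
The factor does not depend on $N$, and it is close to $\lambda$ when $\lambda\vartheta$ is small. For large $\lambda\vartheta$ the tube may be too wide to allow $q^*=0$.\fin
\end{remark}

\begin{remark}(Sharpness of the weights)
Homogeneity of the terms in \eqref{E:expand} does not improve \eqref{E:main}. Since $T_l$ has the parity of $l$, the function
$(|y|/\sqrt k)^l\,T_l\big(\sqrt k\,y_1/(a|y|)\big)$
is a homogeneous polynomial of degree $l$ on $\bR^k$. Under the standard Gaussian law it converges in distribution to $T_l(y_1/a)$ as $k\to\infty$. So no weight smaller than $T_l(\lambda)$ extrapolates a term of order $l$ in all dimensions. We do not claim that the design \eqref{E:P} as a whole is optimal.\fin
\end{remark}

Theorem~\ref{T:remez} also bounds the violations of a design that was not tightened. For a compact convex set $K$ and $T\ge1$, define the Minkowski combination
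\[
K^{(T)}=\tfrac{T+1}2K+\tfrac{T-1}2(-K).
\]
It equals $TK$ when $K$ is symmetric about the origin.

\begin{corollary}\label{C:sets}(Size of the violations)
Let $\delta$ be Gaussian, let $Y_j$ be polynomial maps of degree at most $l_j\ge1$, and let $K_j$ be nonempty compact convex sets. If $\prob\{Y_j(\delta)\in K_j\text{ for all }j\}\ge p$, then for every $\lambda\ge1$
\[
\prob\big\{Y_j(\delta)\in K_j^{(T_{l_j}(\lambda))}\text{ for all }j\big\}\ge S_\lambda(p).
\]
\end{corollary}

\begin{proof}
Let $h_j$ be the support function of $K_j$. For each $j$ and $w$, take the polynomial $w\tran Y_j-\frac12(h_j(w)-h_j(-w))$ and the level $\frac12(h_j(w)+h_j(-w))$. Then $E_1$ is the set where all $Y_j\in K_j$. On $E_\lambda$ we have $w\tran Y_j\le\frac{T+1}2h_j(w)+\frac{T-1}2h_j(-w)$ with $T=T_{l_j}(\lambda)$. The right side is the support function of $K_j^{(T)}$.
\end{proof}

The case $Y(\delta)=\delta$, with $\delta$ centered and $K$ symmetric, is the S-inequality of \cite{LaOl99}. The next consequence concerns an infinite horizon.

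\begin{corollary}\label{C:rho}(Spectral radius)
Let $\delta$ be Gaussian. Let $X(y,\zeta)$ be a complex square matrix, affine in $y\in\bR^k$ and continuous in a parameter $\zeta$ that ranges over a compact set. Put $\varrho(y)=\max_\zeta\rho(X(y,\zeta))$, where $\rho$ is the spectral radius. For $b>0$, $\kappa\ge1$ and $\lambda=(\kappa+\kappa^{-1})/2$,
\[
\prob\{\varrho(\delta)\le\kappa b\}\ge S_\lambda\big(\prob\{\varrho(\delta)\le b\}\big).
\]
\end{corollary}

\begin{proof}
Fix $b'>b$ and $C>0$. Apply Theorem~\ref{T:remez} to the polynomials $\mathrm{Re}\,(u^{\rm H}X(y,\zeta)^jw)$, for all unit vectors $u,w$, all $\zeta$ and all $j\ge1$, with degree bounds $j$ and levels $Cb'^j$. Since $T_j(\lambda)\le\kappa^j$, Gelfand's formula gives $\varrho\le\kappa b'$ on $E_\lambda$. If $\varrho(y)\le b$, the resolvent of $X(y,\zeta)$ is bounded on the circle of radius $b'$, uniformly in $\zeta$. By Cauchy's formula, $y\in E_1$ for all large $C$. Let $C\to\infty$ and then $b'\downarrow b$.
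\end{proof}

\subsection{Proof of the Gaussian Remez inequality}\label{SS:proof}

We reduce the problem to a line, then to a single gap on that line, and finally to an interval.

The first lemma is a Gaussian version of the localization lemma of \cite{LoSi93}. The classical lemma produces log-affine weights on segments, which leads to \eqref{E:NSV}. Here the measure on the line must remain Gaussian. Decompositions into low-dimensional Gaussians were obtained in the complex setting by Klartag \cite{Klar18}, using Eldan's stochastic localization \cite{Elda13}, and we borrow from that work the idea of moving only in directions that preserve a constraint. We replace the stochastic process by an extremal argument, in the spirit of \cite{FrGu04}.

\begin{lemma}\label{L:loc}(Reduction to a line)
Let $E,C\subseteq\bR^k$ be closed and let $a_1,a_2\in\bR$. If some Gaussian measure $\mu$ satisfies $\mu(E)>a_1$ and $\mu(C)>a_2$, then so does a Gaussian measure whose covariance has rank at most one.
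\end{lemma}

\begin{proof}
Let $\mu_{y,\Sigma}$ be the Gaussian measure with mean $y$ and covariance $\Sigma\succeq0$. For $\eta>0$ put
\begin{align*}
U_1(y,\Sigma)&=\mu_{y,\Sigma}(E)-a_1-\eta\,(|y|^2+2\,\mathrm{tr}\,\Sigma),\\
U_2(y,\Sigma)&=\mu_{y,\Sigma}(C)-a_2-\eta\,(|y|^2+2\,\mathrm{tr}\,\Sigma).
\end{align*}
Choose $\eta$ so small that $U=\min(U_1,U_2)$ is positive somewhere. The measure $\mu_{y,\Sigma}$ is weakly continuous in $(y,\Sigma)$ and the sets are closed, so $U$ is upper semicontinuous. It also tends to $-\infty$ at infinity. Hence it attains a positive maximum at some $(y,\Sigma)$. It suffices to show that the range $W$ of this $\Sigma$ has dimension at most one.

Let $e\in W$ be a unit vector. For small $t$ and $\sigma$, the measure $\mu_{y+te,\Sigma+\sigma ee\tran}$ is a nondegenerate Gaussian on the affine space $y+W$. Its value $G(t,\sigma)$ on a fixed Borel set is smooth and satisfies the heat equation $\partial_\sigma G=\frac12\partial_t^2G$. Therefore the second-order term of $G(t,-t^2)$ at $t=0$ vanishes. Along the same curve, $|y|^2+2\,\mathrm{tr}\,\Sigma$ changes by $2t\,y\tran e-t^2$. It follows that
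\[
U_i(y+te,\Sigma-t^2ee\tran)=U_i(y,\Sigma)+t\,w_i\tran e+\eta t^2+O(t^3),\qquad i=1,2,
\]
where $w_i\in W$ is the gradient of $U_i$ with respect to the mean, along $W$.

If $\dim W\ge2$, we can choose $e$ with $w_1\tran e=0$ and, after a change of sign, $w_2\tran e\ge0$. Both $U_1$ and $U_2$ then increase strictly for small $t>0$. This contradicts maximality.
\end{proof}

From now on $\lambda>1$, and
\[
\ell=\ln\frac{\lambda+1}{\lambda-1}.
\]
The classical Remez inequality measures a set by its length. We need a version in terms of logarithmic length, the quantity that appears in Beurling's estimates of harmonic measure \cite{GaMa05}. The proof adapts the interpolation proof of the classical inequality, see \cite{Boja93}.

\begin{lemma}\label{L:log}(Logarithmic length)
Let $E\subset\bR$ be closed, with $0\notin E$ and $\int_{E\cap(0,\infty)}dy/y>\ell$. Every polynomial $F$ of degree at most $l$, $l\ge1$, satisfies $|F(0)|\le T_l(\lambda)\sup_E|F|$.
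\end{lemma}

\begin{proof}
The points $\tau_i=\lambda-\cos(i\pi/l)$, $i=0,\ldots,l$, increase from $\lambda-1$ to $\lambda+1$. The function $G(y)=\int_{E\cap(0,y]}dw/w$ is continuous and nondecreasing, vanishes near zero, and eventually exceeds $\ell=\ln(\tau_l/\tau_0)$. Let $y_i>0$ be the largest solution of $G(y)=\ln(\tau_i/\tau_0)$. Since $G$ is locally constant off $E$, we have $y_i\in E$.

For $i<j$,
\[
\ln(y_j/y_i)\ge G(y_j)-G(y_i)=\ln(\tau_j/\tau_i)>0 .
\]
Hence $|1-y_j/y_i|\ge|1-\tau_j/\tau_i|$ for all $i\ne j$, in either order. Lagrange interpolation gives
\[
|F(0)|=\Big|\sum_{j=0}^lF(y_j)\prod_{i\ne j}\frac1{1-y_j/y_i}\Big|\le\sup_E|F|\;\sum_{j=0}^l\prod_{i\ne j}\frac1{|1-\tau_j/\tau_i|}.
\]
The polynomial $T_l(\lambda-y)$ equals $(-1)^j$ at $\tau_j$, and this is also the sign of $\prod_{i\ne j}(1-\tau_j/\tau_i)$. Interpolating it at the $\tau_j$ and evaluating at zero shows that the last sum equals $T_l(\lambda)$.
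\end{proof}

\begin{lemma}\label{L:int}(Intervals)
For $c\in\bR$ and $h>0$,
\[
\nu([c-\lambda h,c+\lambda h])\ge S_\lambda\big(\nu([c-h,c+h])\big).
\]
\end{lemma}

\begin{proof}
Choose $\sigma>0$ with $\Psi(\sigma h)=\nu([c-h,c+h])$, and let $G(y)=\nu([c-y,c+y])-\Psi(\sigma y)$. Then $G(0)=G(h)=G(\infty)=0$, and we must show that $G(\lambda h)\ge0$. The derivative
\[
G'(y)=2\varphi(y)e^{-c^2/2}\cosh(cy)-2\sigma\varphi(\sigma y)
\]
has the sign of
\[
\ln\cosh(cy)+\tfrac12(\sigma^2-1)y^2-\tfrac12c^2-\ln\sigma .
\]
This is a concave function of $y^2$, because $\tanh(w)/w$ decreases on $(0,\infty)$. So $\{y>0:G'(y)\ge0\}$ is an interval. If $G(\lambda h)<0$, then $G'$ vanishes somewhere in $(0,h)$, is negative somewhere in $(h,\lambda h)$, and is positive somewhere in $(\lambda h,\infty)$. This is impossible.
\end{proof}

\begin{lemma}\label{L:gap}(A single gap)
Let $I\ne\bR$ be a nonempty open interval, and let $E\subseteq I$ be measurable. If $\int_Edy/|y-e|\le\ell$ for each finite endpoint $e$ of $I$, then $\nu(E)\le S_{1/\lambda}(\nu(I))$.
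\end{lemma}

\begin{proof}
Put $w_e(y)=1/|y-e|$. Assign a multiplier $b_e\ge0$ to each finite endpoint, and define
\[
w_b=\sum_eb_ew_e,\qquad Q(b)=\ell\sum_eb_e+\int_I(\varphi-w_b)_+\,dy .
\]
Integrating $\varphi\le w_b+(\varphi-w_b)_+$ over $E$ gives $\nu(E)\le Q(b)$. The function $Q$ is continuous and tends to infinity with $|b|$. Let $b$ be a minimizer, and let $J=\{y\in I:\varphi(y)>w_b(y)\}$.

By monotone convergence, the right derivative of $Q$ with respect to $b_e$ is $\ell-\int_Jw_e$. Minimality gives
\begin{equation}\label{E:J}
\int_Jw_e\,dy\le\ell\qquad\text{for each finite endpoint }e .
\end{equation}
Since $\int_Iw_e=\infty$, we have $J\ne I$, and so $b\ne0$.

Each $w_e$ is log-convex on $I$, and hence so is $w_b$. Thus $\ln\varphi-\ln w_b$ is strictly concave. It follows that $J$ is an interval and that $\varphi=w_b$ at no more than two points. If $b_e>0$, the left difference quotients of the integrand, for steps at most $b_e/2$, are bounded in modulus by $2\varphi/b_e$. By dominated convergence, the left derivative of $Q$ then equals the right one, so \eqref{E:J} is an equality. Consequently $J$ is nonempty and
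\[
\nu(E)\le Q(b)=\nu(J)+\sum_eb_e\Big(\ell-\int_Jw_e\,dy\Big)=\nu(J).
\]

By \eqref{E:J}, the interval $J$ is bounded. Let $c$ be its midpoint and $h$ its half-length. Then \eqref{E:J} reads
\[
\frac{|e-c|+h}{|e-c|-h}\le\frac{\lambda+1}{\lambda-1},\qquad\text{that is,}\qquad|e-c|\ge\lambda h .
\]
So $(c-\lambda h,c+\lambda h)\subseteq I$. Lemma~\ref{L:int} gives $\nu(I)\ge S_\lambda(\nu(J))\ge S_\lambda(\nu(E))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:remez}]
The case $\lambda=1$ is trivial. Suppose that \eqref{E:main} fails for some $\lambda>1$. By continuity of $S_\lambda$, there is $v$ with $0<v<\prob\{\delta\in E_1\}$ and $\prob\{\delta\in E_\lambda\}<S_\lambda(v)$. Choose a compact set $C$, disjoint from $E_\lambda$, with $\prob\{\delta\in C\}>1-S_\lambda(v)$.

Lemma~\ref{L:loc} yields a Gaussian measure $\mu$ of rank at most one such that
\begin{equation}\label{E:contra}
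\mu(E_1)>v>0,\qquad\mu(C)>1-S_\lambda(v)>0 .
\end{equation}
Since $E_1\subseteq E_\lambda$ is disjoint from $C$, the measure $\mu$ is not a point mass. Parameterize its supporting line affinely so that $\mu$ becomes $\nu$. Let $E'$ and $C'$ be the traces of $E_1$ and $C$ on this line. The restrictions of the $F_\iota$ are polynomials with the same degree bounds.

For each $e\in C'$ there is an index $\iota$ with
\[
|F_\iota(e)|>T_{l_\iota}(\lambda)c_\iota\ge T_{l_\iota}(\lambda)\sup_{E'}|F_\iota| .
\]
By Lemma~\ref{L:log}, translated and reflected, the integral of $1/|y-e|$ over the part of $E'$ on either side of $e$ is at most $\ell$.

Let $I_1,I_2,\ldots$ be the components of $\bR\setminus C'$. They cover $E'$, and their finite endpoints lie in $C'$. Lemma~\ref{L:gap} therefore gives
\[
\nu(E')=\sum_i\nu(E'\cap I_i)\le\sum_iS_{1/\lambda}(\nu(I_i)).
\]
The derivative of $S_{1/\lambda}$ at $\Psi(a)$ is $\lambda^{-1}\exp\big((1-\lambda^{-2})a^2/2\big)$, which increases with $a$. So $S_{1/\lambda}$ is convex. It vanishes at zero, and is thus superadditive. Hence
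\[
\nu(E')\le S_{1/\lambda}\big(1-\nu(C')\big)<S_{1/\lambda}(S_\lambda(v))=v,
\]
which contradicts \eqref{E:contra}.

Finally, $|T_l(y_1/a)|\le T_l(\lambda)$ holds exactly when $|y_1|\le\lambda a$. This proves the equality statement.
\end{proof}

\section{MPC scheme based on the tightened FHOCP}\label{S:mpc}

Theorem~\ref{T:fh} concerns a state chosen independently of $\delta$. It cannot be applied at $x_t$, which depends on $\theta$. We therefore solve the FHOCP only at points of a fixed finite set $\calG\subset\bR^n$ and interpolate the solutions, as in approximate explicit MPC \cite{MuBF06}. The risk is made so small that all these solutions are valid at once.

The set $\calG$ may be a fine regular grid. It is never enumerated, since at most $n+1$ of its points are used at each step. The rule that accepts a new plan only if it improves the cost bound is adapted from \cite{CaFa13}.

\begin{algorithm}\label{Alg}(Tightened scenario MPC)\\
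\textbf{(Initialization)} Choose $p,p_0\in(0,1)$ and a finite set $\calG$ whose convex hull contains $x_0$. For $t\ge0$, choose $\lambda_t\ge1$ and $M_t$ such that
\begin{equation}\label{E:sched}
S_{\lambda_t}(p_0)\ge1-\varepsilon_t,\qquad\Phi(p_0,d,M_t)\le\varepsilon_t,\qquad
\varepsilon_t=\frac{1-p}{2|\calG|(t+1)(t+2)} .
\end{equation}
Let $\omega_t$ be a multisample of size $M_t$, independent of $(\theta,\gamma_0,\gamma_1,\ldots)$. Different times may share scenarios. Set $t=0$ and $\tilde z_0=\tilde q_0=+\infty$.\\
\textbf{1)} Observe $x_t$. If it lies in the convex hull of $\calG$, write it, by a fixed measurable rule, as a convex combination $\sum_{i=0}^nw_ig_i$ of points of $\calG$. Solve the problems $\calP_{\lambda_t}(g_i,\omega_t)$ and form the candidate
\[
s_t^*=(\calV_t^*,z_t^*,q_t^*,c_t^*)=\sum_{i=0}^nw_i\,s^*(g_i,\omega_t).
\]
\textbf{2.a)} If there is a candidate, with $z_t^*\le\tilde z_t$ and $q_t^*\le\tilde q_t$, accept it: set $\tau=t$, $z_t=z_t^*$, $q_t=q_t^*$.\\
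\textbf{2.b)} Otherwise set $z_t=\tilde z_t$, $q_t=\tilde q_t$, and stop if $t=\tau+N$.\\
\textbf{3)} Apply $u_t=K_fx_t+v_t$, where $v_t$ is the entry of $\calV_\tau^*$ with index $t-\tau$. Set $\tilde z_{t+1}=z_t-L(x_t,v_t)$ and $\tilde q_{t+1}=q_t$. Increase $t$ by one and go to 1).\fin
\end{algorithm}

\begin{remark}(Number of scenarios)
With $p_0=\Psi(1)$, conditions \eqref{E:sched} are met by
\[
\lambda_t=\sqrt{2\ln\varepsilon_t^{-1}},\qquad M_t=\lceil7(d+\ln\varepsilon_t^{-1})\rceil .
\]
For a grid with $G$ points per axis, $\ln\varepsilon_t^{-1}$ is of order $n\ln G+\ln\frac{t+2}{1-p}$. Without the extrapolation in Theorem~\ref{T:remez}, the same argument would need more than $G^n$ scenarios. The price is that $\lambda_t$ grows like $\sqrt n$. A larger $p_0$ reduces $\lambda_t$ and increases $M_t$.\fin
\end{remark}

\begin{theorem}\label{T:cl}(Properties of the closed loop)
Let Assumptions \ref{A:gauss}--\ref{A:constr} hold, and apply Algorithm~\ref{Alg} to \eqref{E:model}. Let $t^*\le\infty$ be the time at which it stops. With probability at least $p$, jointly over the plant parameter, the disturbances and the scenarios, both of the following hold:\\
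\textbf{(a)} $f(x_t,u_t)\le q_0$ for all $t<t^*$, and $\sum_{t<t^*}L(x_t,v_t)\le z_0$.\\
\textbf{(b)} Either \textbf{(i)} $t^*=\infty$ and $\dist(x_t,\Xf)\to0$, or \textbf{(ii)} $t^*<\infty$ and $f_f(x_{t^*})\le q_0$.\fin
\end{theorem}

\begin{proof}
\textbf{Preliminaries.} Let $h(s,x,\delta)=H(s,\xi(\delta))$, where the prediction starts at $x$ and uses the corrections in $s$. This function is jointly convex in $(s,x)$.

Fix $t\ge0$ and $g\in\calG$. The vector $\delta_t$ has law $\prob$ and is independent of $\omega_t$. By Theorem~\ref{T:fh} and \eqref{E:sched}, the event $\{h(s^*(g,\omega_t),g,\delta_t)>0\}$ has probability at most $2\varepsilon_t$. This event is defined whether or not the algorithm uses $g$ at time $t$. Since $\sum_t2|\calG|\varepsilon_t=1-p$, with probability at least $p$ none of these events occurs. Assume that this is the case.

By convexity, every candidate satisfies $h(s_t^*,x_t,\delta_t)\le0$, whatever the dependence of $x_t$ on $\theta$. While the plan accepted at time $\tau$ is in force, the actual trajectory coincides with the prediction from $x_\tau$ under $\delta_\tau$. Also, $q_t$ is nonincreasing.

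\textbf{Proof of statement (a).} Let $t<t^*$, and let $\tau\le t$ be the latest acceptance time, so that $t-\tau<N$. Then $f(x_t,u_t)\le q_\tau\le q_0$. Stage costs are nonnegative, so
\[
\tilde z_{t+1}=z_\tau^*-\sum_{i=\tau}^tL(x_i,v_i)\ge0 .
\]
Since $z_i\le\tilde z_i$ at every step, we also have $\tilde z_{t+1}\le z_0-\sum_{i=0}^tL(x_i,v_i)$. The cost bound follows.

\textbf{Proof of statement (b).} If $t^*=\infty$, part (a) shows that $\sum_t\dist(x_t,\Xf)$ is finite, so its terms tend to zero. Otherwise the last accepted plan has run for $N$ steps, and its terminal constraint gives $f_f(x_{t^*})\le q_\tau\le q_0$.
\end{proof}

The slack $q_0$ is known before the first input is applied. When it is zero, the conclusions are the hard constraints. Nothing is claimed after $t^*$, since unbounded disturbances in general rule out an invariant target set.

\section{Numerical example}\label{S:example}

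The figures below are evaluations of the formulas in this paper. No simulation is involved.

We first show that a second-order plant attains the bounds. Let
\[
x_{t+1}=\left[\begin{array}{cc}\theta&\theta-1\\\theta+1&\theta\end{array}\right]x_t,\qquad x_0=[1,\,0]\tran,
\]
where $\theta$ is Gaussian with mean zero and variance $a^{-2}$. The matrix has trace $2\theta$ and determinant one. By the Cayley--Hamilton theorem, the first state component at time $t$ is $T_t(\theta)$. It stays in $[-1,1]$ exactly when $|\theta|\le1$. The spectral radius is at most $\kappa\ge1$ exactly when $|\theta|\le(\kappa+\kappa^{-1})/2$. So Corollary~\ref{C:sets}, and Corollary~\ref{C:rho} with $b=1$, hold with equality.

For $\Psi(a)=0.99$, the constraint holds with probability $0.99$. Yet with probability $10^{-3}$ it is exceeded at $t=10$ by a factor larger than $700$. A single safety factor on the whole prediction would have to cover this case. This is the reason for weighting each order separately in \eqref{E:radius}.

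Next, take $m=1$, $N=10$ and $\beta=10^{-9}$, as in \cite{CaFa13}, in the affine case. Then $d=22$. Table~\ref{Tab} reports the sample size \eqref{E:Mstd} for $1-p=10^{-9}$. It also reports the size that \eqref{E:NSV} would require for the same weights, that is, with $1-p_0=(1-p)^{2/(\lambda+1)}$. The last row multiplies $c_1$, whose least feasible value is a maximum over fewer scenarios as $\lambda$ grows.

\begin{table}[hbt]
\centering
\caption{Sample sizes for $1-p=\beta=10^{-9}$ and $d=22$, to two significant digits.}\label{Tab}
\begin{tabular}{lcccc}\hline
$\lambda$&1&2&3&4\\\hline
$1-S_{1/\lambda}(p)$&$10^{-9}$&$2.3\cdot10^{-3}$&$0.042$&$0.13$\\
$M$ from Theorem~\ref{T:fh}&$8.5\cdot10^{10}$&$3.8\cdot10^{4}$&$2.0\cdot10^{3}$&$6.7\cdot10^{2}$\\
$M$ from \eqref{E:NSV}&$8.5\cdot10^{10}$&$8.5\cdot10^{7}$&$2.7\cdot10^{6}$&$3.4\cdot10^{5}$\\
Factor in \eqref{E:price}, $\vartheta=0.02$&$1.0$&$2.2$&$3.4$&$4.7$\\\hline
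\end{tabular}
\end{table}

Finally, Corollary~\ref{C:rho} can certify the gain $K_f$. In the affine case with $\bar A$ Schur stable, let $X=\zeta(I-\zeta\bar A)^{-1}\Delta_A(\theta)$ for complex $|\zeta|\le1$. Since
\[
\det(I-\zeta A_{\rm cl}(\theta))=\det(I-\zeta\bar A)\det(I-X),
\]
the condition $\varrho(\theta)<1$ implies that $A_{\rm cl}(\theta)$ is Schur stable. Consider the test that accepts $K_f$ when $2062$ independent samples all give $\varrho<0.2$. If $\prob\{\varrho<0.2\}<0.99$, the test accepts with probability at most $0.99^{2062}<10^{-9}$. Otherwise, Corollary~\ref{C:rho} with $\kappa=5$ and $b\uparrow0.2$ bounds the probability of instability by $1-S_{2.6}(0.99)<10^{-10}$. These numbers do not depend on the order of the plant or on the number of uncertain parameters.

\begin{thebibliography}{99}

\bibitem{MRRS00}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~Scokaert, ``Constrained model predictive control: stability and optimality,'' \emph{Automatica}, vol.~36, pp. 789--814, 2000.

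\bibitem{CaFa13}
G.~C. Calafiore and L.~Fagiano, ``Robust model predictive control via scenario optimization,'' \emph{IEEE Transactions on Automatic Control}, vol.~58, pp. 219--224, 2013. arXiv:1206.0038.

\bibitem{CaCa06}
G.~C. Calafiore and M.~C. Campi, ``The scenario approach to robust control design,'' \emph{IEEE Transactions on Automatic Control}, vol.~51, pp. 742--753, 2006.

\bibitem{CaGa08}
M.~C. Campi and S.~Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM Journal on Optimization}, vol.~19, pp. 1211--1230, 2008.

\bibitem{Cala10}
G.~C. Calafiore, ``Random convex programs,'' \emph{SIAM Journal on Optimization}, vol.~20, pp. 3427--3464, 2010.

\bibitem{SFFM14}
G.~Schildbach, L.~Fagiano, C.~Frei, and M.~Morari, ``The scenario approach for stochastic model predictive control with bounds on closed-loop constraint violations,'' \emph{Automatica}, vol.~50, pp. 3009--3018, 2014.

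\bibitem{LDTA17}
M.~Lorenzen, F.~Dabbene, R.~Tempo, and F.~Allg\"ower, ``Stochastic MPC with offline uncertainty sampling,'' \emph{Automatica}, vol.~81, pp. 176--183, 2017.

\bibitem{NeSh06}
A.~Nemirovski and A.~Shapiro, ``Scenario approximations of chance constraints,'' in \emph{Probabilistic and Randomized Methods for Design under Uncertainty}, G.~Calafiore and F.~Dabbene, Eds. Springer, 2006, pp. 3--47.

\bibitem{CDLS24}
J.~Choi, A.~Deo, C.~Lagoa, and A.~Subramanyam, ``Reduced sample complexity in scenario-based control system design via constraint scaling,'' arXiv:2411.07361, 2024.

\bibitem{CDLS26}
------, ``Decision scaling for rare chance-constrained programs,'' arXiv:2603.17344, 2026.

\bibitem{LaOl99}
R.~Lata{\l}a and K.~Oleszkiewicz, ``Gaussian measures of dilatations of convex symmetric sets,'' \emph{Annals of Probability}, vol.~27, pp. 1922--1938, 1999.

\bibitem{NSV03}
F.~Nazarov, M.~Sodin, and A.~Volberg, ``The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions,'' \emph{St. Petersburg Mathematical Journal}, vol.~14, pp. 351--366, 2003.

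\bibitem{Frad09}
M.~Fradelizi, ``Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications,'' \emph{Electronic Journal of Probability}, vol.~14, pp. 2068--2090, 2009.

\bibitem{CaWr01}
A.~Carbery and J.~Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\bR^n$,'' \emph{Mathematical Research Letters}, vol.~8, pp. 233--248, 2001.

\bibitem{Jans97}
S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{LCRM04}
W.~Langson, I.~Chryssochoos, S.~Rakovi\'c, and D.~Q. Mayne, ``Robust model predictive control using tubes,'' \emph{Automatica}, vol.~40, pp. 125--133, 2004.

\bibitem{LoSi93}
L.~Lov\'asz and M.~Simonovits, ``Random walks in a convex body and an improved volume algorithm,'' \emph{Random Structures and Algorithms}, vol.~4, pp. 359--412, 1993.

\bibitem{Klar18}
B.~Klartag, ``Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets,'' \emph{Journal of Geometric Analysis}, vol.~28, 2018. arXiv:1702.02315.

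\bibitem{Elda13}
R.~Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geometric and Functional Analysis}, vol.~23, pp. 532--569, 2013.

\bibitem{FrGu04}
M.~Fradelizi and O.~Gu\'edon, ``The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem,'' \emph{Discrete and Computational Geometry}, vol.~31, pp. 327--335, 2004.

\bibitem{GaMa05}
J.~B. Garnett and D.~E. Marshall, \emph{Harmonic Measure}. Cambridge University Press, 2005.

\bibitem{Boja93}
B.~Bojanov, ``Elementary proof of the Remez inequality,'' \emph{American Mathematical Monthly}, vol.~100, pp. 483--485, 1993.

\bibitem{MuBF06}
D.~Mu\~noz de la Pe\~na, A.~Bemporad, and C.~Filippi, ``Robust explicit MPC based on approximate multiparametric convex programming,'' \emph{IEEE Transactions on Automatic Control}, vol.~51, pp. 1399--1403, 2006.

\end{thebibliography}
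\end{document}
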